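# A single estimate for the convergence rules of McCormick relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the rules of Bompadre and Mitsos (J Glob Optim 52(1):1–28, 2012) for the convergence order of McCormick relaxations. Three of the rules concern pointwise convergence of sums, products and compositions, and the fourth concerns compositions in the Hausdorff metric. All four follow from one observation: a value of the relaxation is, up to a small error, the exact outer operation applied to a slightly perturbed argument. The domain is assumed bounded, as the original proofs implicitly require. For products and compositions, the factors are assumed Lipschitz continuous and their range bounds at least linearly convergent. For compositions, the bounds must also enclose the inner relaxations. Examples show that the orders are sharp and that boundedness cannot be dropped.

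**Keywords** Global optimization · Convex relaxation · McCormick · Convergence order · Backward error

## 1 Introduction

Branch-and-bound methods for nonconvex programs discard a box once a lower bound on it exceeds the best known objective value. The number of boxes that survive near a minimizer depends on how fast the bounding error decreases with the box diameter [3]. The convergence order of a relaxation technique is therefore one of its basic properties.

The technique of McCormick [7,8] builds relaxations recursively through sums, products and compositions. Bompadre and Mitsos [1] determined how the convergence order propagates through these operations. Their main result consists of four rules, proved separately as Theorems 3, 4, 7 and 8 of [1] with the help of three lemmata. The analysis has since been carried over to McCormick–Taylor models [2], differentiable relaxations [5], differential equations [10] and separable estimators [12]. The closest later work is that of Najman and Mitsos [9] on the multivariate compositions of Tsoukalas and Mitsos [11]. In that framework a product is itself a composition. However, the resulting relaxation can be strictly tighter than McCormick's, so a bound on its error does not bound the error of the classical product rule.

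In this article the four rules are proved at once. Let $g=F\circ f$, where $F$ is addition, multiplication or a univariate function, and let $h$ be the diameter of the box. Each value $v$ to be estimated is shown to satisfy
$$v=F(x)+O(h^r),\qquad x=f(y)+O(h^r)$$
for some $x$ and some point $y$ of the box. Lipschitz continuity of $F$ then gives $v=g(y)+O(h^r)$. This is pointwise convergence if $y$ is the point at which the relaxation was evaluated, and Hausdorff convergence if $y$ is free.

The ingredients have precedents. Relations of the above form are known in rounding error analysis as mixed forward–backward error bounds [4]. The splitting into an outer error and a propagated inner error is used for compositions in [1], and for computational graphs in [6]. The description of relaxations by optimization over the box of inner estimates follows [11], and the bilinear identity (2) below is the basis of McCormick's construction. The contribution here is that one pair of relations covers all three operations, including the classical product, and both notions of convergence. No convergence result from the literature is used.

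Section 2 fixes the notation, and Sect. 3 puts the two notions of convergence in a common form. Section 4 contains the theorem, its proof, examples of sharpness and one additional rule. Section 5 compares the argument with the original one.

## 2 Basic concepts

An *interval* in $\mathbb R^n$ is a nonempty compact box, and $w(\cdot)$ denotes the Euclidean diameter. Let $Z\subset\mathbb R^n$ be nonempty and convex, and let $f:Z\to\mathbb R$ be continuous. Throughout, $Y$ ranges over the intervals contained in $Z$, $z$ ranges over $Y$, and $h=w(Y)$.

**Definition 1** (*Inclusion Function*) An *inclusion function* of $f$ assigns to each $Y$ an interval $T(Y)\supset f(Y)$.

**Definition 2** (*Scheme of Estimators*) A *scheme* for $f$ assigns to each $Y$ a convex function $f^u$ and a concave function $f^o$ on $Y$ with $f^u\le f\le f^o$. We set
$$B_f(z)=[f^u(z),f^o(z)],\qquad H_f(Y)=\Big[\inf_Y f^u,\ \sup_Y f^o\Big].$$
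The dependence of $f^u$, $f^o$ and $B_f$ on $Y$ is suppressed when no confusion can arise.

We write $a=O(h^r)$ if $\|a\|\le Ch^r$, with $C$ independent of $Y$, of $z$ and of any other points chosen. All orders are positive. If $Z$ is bounded, then $h\le w(Z)$, so a quantity that is $O(h^s)$ is also $O(h^r)$ for every $r\le s$. This is used without further comment.

## 3 Convergence order of estimators

The following notions are those of [1]. The Hausdorff metric on intervals is $q([a,b],[c,d])=\max\{|a-c|,|b-d|\}$.

**Definition 3** (*Pointwise Order*) A scheme for $f$ has *pointwise order* $\gamma$ if $f^u(z)$ and $f^o(z)$, and hence all points of $B_f(z)$, are $f(z)+O(h^\gamma)$.

**Definition 4** (*Hausdorff Order*) An inclusion function $T$ of $f$ has *Hausdorff order* $\beta$ if $q(f(Y),T(Y))=O(h^\beta)$. The Hausdorff order of a scheme is that of $H_f$.

Since $f(Y)$ is a subinterval of $T(Y)$, the number $q(f(Y),T(Y))$ is the largest distance from a point of $T(Y)$ to $f(Y)$. Hausdorff order $\beta$ therefore means exactly the following:

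> **(H)** For every $v\in T(Y)$ there is $y\in Y$ with $v=f(y)+O(h^\beta)$.

For $T=H_f$ it suffices to check (H) on the values of $f^u$ and $f^o$, because the endpoints of $H_f(Y)$ are limits of such values. In particular, taking $y=z$ shows that pointwise order $\gamma$ implies Hausdorff order $\gamma$.

If $f$ is Lipschitz continuous, then $f(y)=f(z)+O(h)$ for all $y\in Y$. If in addition $T$ has Hausdorff order 1, then (H) gives
$$c=f(z)+O(h)\quad\text{for all }c\in T(Y),\qquad\text{and hence}\qquad w(T(Y))=O(h).\tag{1}$$

## 4 McCormick relaxations

### 4.1 Relaxation of sums, products and compositions

For sums and products, let schemes for $f_1,f_2:Z\to\mathbb R$ be given. Write $f=(f_1,f_2)$ and $B_f(z)=B_{f_1}(z)\times B_{f_2}(z)$.

*Sum.* For $g=f_1+f_2$, set $g^u=f_1^u+f_2^u$ and $g^o=f_1^o+f_2^o$.

*Product.* For $g=f_1f_2$, let $T_i(Y)=[L_i,U_i]$ be an inclusion function of $f_i$. For $c,x\in\mathbb R^2$ define
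$$\ell_c(x)=c_2x_1+c_1x_2-c_1c_2=x_1x_2-(x_1-c_1)(x_2-c_2),\tag{2}$$
and set
$$g^u(z)=\max_{c\in\{(L_1,L_2),(U_1,U_2)\}}\ \min_{x\in B_f(z)}\ell_c(x),\qquad g^o(z)=\min_{c\in\{(U_1,L_2),(L_1,U_2)\}}\ \max_{x\in B_f(z)}\ell_c(x).$$
Carrying out the inner optimization one coordinate at a time gives the formulas of [1, Proposition 3].

*Composition.* Let $X\subset\mathbb R$ be convex, and let $g=F\circ f$ with $f:Z\to X$ and $F:X\to\mathbb R$. Let a scheme for $f$ be given, as well as a scheme $(F_Q^u,F_Q^o)$ for $F$ indexed by the intervals $Q\subset X$. Let $T$ be an inclusion function of $f$ with
$$H_f(Y)\subset T(Y)\subset X.\tag{3}$$
For $Q=T(Y)$, let $x^{\min}$ minimize $F_Q^u$ and let $x^{\max}$ maximize $F_Q^o$ on $Q$. These points are assumed to exist, as they do for continuous estimators. With mid denoting the median, set
$$g^u(z)=F_Q^u\big(\operatorname{mid}\{f^u(z),f^o(z),x^{\min}\}\big),\qquad g^o(z)=F_Q^o\big(\operatorname{mid}\{f^u(z),f^o(z),x^{\max}\}\big).$$

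In each case $g^u$ is convex, $g^o$ is concave and $g^u\le g\le g^o$ on $Y$ [7,8]. This classical fact serves only to make $(g^u,g^o)$ a scheme for $g$.

### 4.2 Convergence rules

**Theorem 1** *Let $Z\subset\mathbb R^n$ be nonempty, bounded and convex, and let $(g^u,g^o)$ be constructed as in Sect. 4.1.*

**(a)** *If the schemes for $f_1,f_2$ have pointwise orders $\gamma_1,\gamma_2$, then the scheme for $f_1+f_2$ has pointwise order $\min\{\gamma_1,\gamma_2\}$.*

**(b)** *If in addition $f_1,f_2$ are Lipschitz continuous and $T_1,T_2$ have Hausdorff order at least 1, then the scheme for $f_1f_2$ has pointwise order $\min\{\gamma_1,\gamma_2,2\}$.*

*For $g=F\circ f$, assume that $f$ and $F$ are Lipschitz continuous and that $T$ satisfies (3) and has Hausdorff order $\beta_T\ge1$.*

**(c)** *If the schemes for $f$ and $F$ have pointwise orders $\gamma_f$ and $\gamma_F$, then the scheme for $g$ has pointwise order $\min\{\gamma_f,\gamma_F\}$.*

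**(d)** *If the scheme for $F$ has Hausdorff order $\beta_F$, then every inclusion function of $g$ contained in $H_F(T(Y))$, in particular $H_g$, has Hausdorff order $\min\{\beta_T,\beta_F\}$.*

*Proof* Let $r$ be the asserted order. Put $F(x)=x_1+x_2$ in (a) and $F(x)=x_1x_2$ in (b), so that $g=F\circ f$ in all cases. Let $v$ be either of $g^u(z),g^o(z)$ in (a)–(c), and any point of $H_F(T(Y))$ in (d). It suffices to find $x$ in the domain of $F$ and $y\in Y$, with $y=z$ in (a)–(c), such that
$$v=F(x)+O(h^r),\qquad x=f(y)+O(h^r).\tag{4}$$
Indeed, $F$ is Lipschitz continuous. In (b) this holds on bounded sets, which is enough because $f$, and hence $x$, is bounded. Thus (4) gives $v=g(y)+O(h^r)$, which is the claim by Definition 3 or by (H).

In (a)–(c) we choose $x\in B_f(z)$, so the second relation in (4) holds by Definition 3.

(a) Here $v=F(x)$ for a corner $x$ of $B_f(z)$.

(b) Here $v=\ell_c(x)$ for some $x\in B_f(z)$ and $c\in T_1(Y)\times T_2(Y)$. By (1) and $r\le2$, we have $x_i-c_i=O(h^r)+O(h)=O(h^{r/2})$. Hence $v=F(x)+O(h^r)$ by (2).

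(c) Here $v$ is the value of $F^u_{T(Y)}$ or $F^o_{T(Y)}$ at a median $x\in B_f(z)\subset T(Y)$. Hence $v=F(x)+O(w(T(Y))^{\gamma_F})$, and $w(T(Y))=O(h)$ by (1).

(d) Applying (H) to $H_F$ gives $x\in T(Y)$ with $v=F(x)+O(w(T(Y))^{\beta_F})$, and again $w(T(Y))=O(h)$. Applying (H) to $T$ gives $y\in Y$ with $x=f(y)+O(h^{\beta_T})$. □

Parts (a), (b), (c) and (d) are Theorems 3, 4, 8 and 7 of [1], respectively. Part (b) does not need the assumption $\gamma_1,\gamma_2\ge1$ made there. In [1], Theorem 7 is stated for the inclusion function
$$\Big[\inf_{H_f(Y)}F^u_{T(Y)},\ \sup_{H_f(Y)}F^o_{T(Y)}\Big],$$
which is contained in $H_F(T(Y))$ by (3) and is therefore covered by (d).

The statements in [1] do not mention that $Z$ is bounded, but their proofs use it, either through $w(Z)$ or through Lemma 3 of that article. Example 2 shows that all four rules fail without it.

### 4.3 Sharpness of the rules

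One family of schemes attains all the orders in Theorem 1.

*Example 1* Let $Z=[1,2]$ and $Y=[a,b]$. Denote by $S_p$ the scheme $(z-h^p,\,z+h^p)$ for the identity function. Its pointwise and Hausdorff orders are both $p$.

Let $f_1(z)=f_2(z)=z$, with schemes $S_{\gamma_1}$ and $S_{\gamma_2}$, and let $T_i(Y)=Y$. The error of the sum is $h^{\gamma_1}+h^{\gamma_2}$. For the product,
$$z^2-g^u(z)=\min_{t\in\{a,b\}}\big\{(z-t)^2+t(h^{\gamma_1}+h^{\gamma_2})\big\},$$
which at the midpoint of $Y$ is at least $h^2/4+h^{\gamma_1}+h^{\gamma_2}$.

For the composition, let $f$ be the identity with scheme $S_p$, $p\ge1$, and let $T=H_f$. Let $F$ be the identity on $\mathbb R$ with scheme $S_s$. Then $\gamma_f=\beta_T=p$, $\gamma_F=\beta_F=s$, and
$$g^u(z)=z-h^p-(h+2h^p)^s.$$
The pointwise and Hausdorff errors are both at least $h^p+h^s$. The restriction $p\ge1$ loses nothing, since (1) and (3) force the inner scheme to have pointwise order 1.

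Letting $h\to0$ shows that none of the four orders can be increased.

*Example 2* The formulas of Example 1 remain valid on $Z=[1,\infty)$. Take $\gamma_1=s=1$ and $\gamma_2=p=2$. Each rule would then give an error $O(h)$. However, each error is at least $h^2/4$, and $h$ can now be arbitrarily large.

Sums and products do not inherit the Hausdorff orders of their factors. The next example merges Examples 1 and 2 of [1].

*Example 3* On $Z=[-1,1]$ let $f_1(z)=1+z$ and $f_2(z)=1-z$. Use the exact minimum and maximum on $Y$ both as estimators and as range bounds, so that the factors have every Hausdorff order. Let $Y=[-\varepsilon,\varepsilon]$. The sum has $g\equiv2$ and $g^o\equiv2+2\varepsilon$. The product has $\max_Yg=1$ and $g^o\equiv(1+\varepsilon)^2$. In both cases the Hausdorff error is at least $2\varepsilon=h$.

### 4.4 A mixed rule for compositions

The two relations in (4) can be obtained from different kinds of hypothesis. This gives a rule that is not among those of [1].

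**Theorem 2** *Let $Z$ be nonempty, bounded and convex, and let $f$ and $F$ be Lipschitz continuous. Let $T$ satisfy (3) and have Hausdorff order at least 1. If the scheme for $f$ has Hausdorff order $\beta_f$ and the scheme for $F$ has pointwise order $\gamma_F$, then the scheme for $F\circ f$ has Hausdorff order $\min\{\beta_f,\gamma_F\}$.*

*Proof* Let $r=\min\{\beta_f,\gamma_F\}$, and let $v$ be $g^u(z)$ or $g^o(z)$. Case (c) above gives $x\in B_f(z)\subset H_f(Y)$ satisfying the first relation in (4). Applying (H) to $H_f$ gives $y\in Y$ satisfying the second. Hence $v=g(y)+O(h^r)$, which is (H) for the values of $g^u$ and $g^o$. □

*Example 4* Let $f(z)=z$ on $[0,1]$, with the endpoints of $Y$ as constant estimators, and let $T(Y)=Y+[-h,h]$. Relax $F(x)=x^2$ on $X=[-1,2]$ by the function itself and its secant, so that $\gamma_F=2$. Since $\gamma_f=\beta_T=1$, Theorem 1 guarantees only order 1. Since $H_f$ is exact, Theorem 2 gives Hausdorff order 2.

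## 5 Conclusions

On a bounded domain, and under the assumptions of Theorem 1, the convergence rules of [1] are four instances of the relations (4). Table 1 lists the choices made in each instance.

**Table 1** The four rules as instances of (4)

| Rule | $x$ lies in | $y$ | Outer error $v-F(x)$ | Order |
|---|---|---|---|---|
| Sum, pointwise | $B_f(z)$ | $z$ | $0$ | $\min\{\gamma_1,\gamma_2\}$ |
| Product, pointwise | $B_f(z)$ | $z$ | $-(x_1-c_1)(x_2-c_2)$ | $\min\{\gamma_1,\gamma_2,2\}$ |
| Composition, pointwise | $B_f(z)$ | $z$ | $O(h^{\gamma_F})$ | $\min\{\gamma_f,\gamma_F\}$ |
| Composition, Hausdorff | $T(Y)$ | free | $O(h^{\beta_F})$ | $\min\{\beta_T,\beta_F\}$ |

Three parts of the original argument are no longer needed.

1. The product requires no error analysis of its own. In [1] the bilinear identity is applied at $f(z)$, which leaves three terms to be estimated. Applied at the point $x$ selected by the relaxation, it leaves a single term, and the step common to all four rules does the rest.
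2. The Hausdorff rule requires no estimates between sets. Following one point at a time removes the triangle inequality for $q$ and the lemma on images of intervals under Lipschitz maps. The other two lemmata of [1] reduce to (1).
3. Underestimators and overestimators need not be distinguished. The proof uses only that min, max and mid return one of their arguments, and never asks which one.

The separate results of [1] on αBB relaxations, on envelopes and on the highest pointwise order attainable for smooth functions are neither used nor reproved here.
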